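# Spontaneous Replication in Optimal Designs for Stochastic Kriging

Claude

*Autonomous unpublished manuscript*

## Abstract

A design for a stochastic simulator divides its runs between new input locations and replications at old ones. We ask how an exactly optimal design does this when all $m$ runs may be placed freely and a new location costs nothing. For a Gaussian covariance on an interval, we prove that the runs coincide exactly, in large groups. Every design minimizing the integrated mean squared prediction error has $(1+o(1))\log m/\log\log m$ distinct locations, which is asymptotically the fewest that permit a comparable error. For the maximum error, the same formula counts the replicated locations. No local minimizer of either criterion has asymptotically more than twice as many locations. We also determine where the locations lie and how the runs are shared among them. In every dimension, the fill distance of an optimal design decays only logarithmically. For the rational quadratic covariance, the number of replicated locations is asymptotic to an explicit multiple of $\log m$.

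## 1 Introduction

Many simulators return a different output each time they are run. When runs are expensive, the mean output is often emulated by stochastic kriging (Ankenman et al., 2010). The experimenter must then decide how many distinct locations to use and how often to run each.

Wang and Haaland (2017) study this decision through error bounds, and recommend balancing a small fill distance against replication. Take a Gaussian covariance, constant noise, and $m$ runs spread equally over $n$ well-spaced locations in dimension $d$. Their bound on the mean squared prediction error (MSPE) then has order $n^{-2/d}+n/m$, which is smallest when $n$ has order $m^{d/(d+2)}$. Their aim is qualitative, and their Proposition 3.1 shows that a tight cluster of locations performs almost like one replicated location. This leaves a basic question. Does the true minimizer of the error replicate at all, and if so, how many locations does it use?

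The closest result we know is due to Binois et al. (2019). They give a condition under which the best *next* run of a sequential design is a replicate, and note that the one-shot problem has been solved only in very special cases. Ankenman et al. (2010) and Le Gratiet and Garnier (2012) allocate runs among locations fixed in advance. Daon (2020) explains repeated measurements in D-optimal design through a relaxation in which any unit-norm functional may be measured. For the problem considered here, we know of no earlier upper bound better than $n\le m$.

Here, we answer the question on an interval, with a sharp constant. The optimal design replicates as heavily as accuracy allows. Its number of locations is asymptotic to the number of eigenvalues of the covariance operator that exceed $1/m$, a count known from Widom (1964).

The proofs count the zeros of an analytic sensitivity function. This idea comes from work on channel capacity (Smith, 1971; Dytso et al., 2020) and mixture likelihoods (Polyanskiy and Wu, 2020), where it bounds the support of an optimal measure in a convex problem. Our problem is non-convex and has integer weights. The main new steps are a sharp lower bound on the oscillation of the sensitivity function, and a proof that about half of its critical points carry no run.

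Section 2 states the model. Sections 3, 4 and 5 treat the number of locations, their placement and replication, and the fill distance. Section 6 treats the rational quadratic covariance, and Section 7 discusses limitations. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Stochastic Kriging Model

Let $\Omega=[-1,1]^d$. A run at $x\in\Omega$ returns $f(x)$ plus an independent $N(0,\sigma^2(x))$ error, where $f\sim{\rm GP}(0,\Psi)$. Both $\Psi$ and the continuous function $\sigma>0$ are known.

A design is a list $X=(x_1,\dots,x_m)\in\Omega^m$. Its *locations* are the distinct values in the list. Let $n(X)$ be their number, and let $r(X)$ be the number that are *replicated*, that is, run at least twice. Put

$$K(x,y)=\frac{\Psi(x,y)}{\sigma(x)\sigma(y)},\qquad K_X(x,y)=K(x,y)-K(x,X)[K(X,X)+I]^{-1}K(X,y),$$

and $u_X(x)=K_X(x,x)$. The MSPE of the best linear predictor of $f(x)$ is $\sigma^2(x)u_X(x)$. Our criteria are

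$$J_p(X)=\|\sigma^2u_X\|_{p},\qquad 1\le p\le\infty,$$

where $\|\cdot\|_p$ is the norm of $L_p(\Omega)$. Thus $J_1$ is the integrated MSPE and $J_\infty$ is the maximum MSPE.

A design is *optimal* if it minimizes $J_p$ over $\Omega^m$, and a *local minimizer* if it does so over a neighborhood in $\Omega^m$. Optimal designs exist by compactness. Throughout,

$$L=\frac{\log m}{\log\log m}.$$

Limits are taken as $m\to\infty$ with the model and $p$ fixed. The terms $o(1)$ and the positive constants $c,C$ do not depend on the design.

**Assumption 2.1.** Let $H$ be the reproducing kernel Hilbert space of $K$ on $\Omega$. There are a constant $C_0$ and a continuous function $w>0$ on $\Omega$ such that:

(a) every $g\in H$ extends to an entire function on $\mathbb C^d$ with $|g(z)|\le C_0e^{C_0|z|^2}\|g\|_H$;

(b) for every $N$ and every real polynomial $q$ of total degree less than $N$, we have $wq\in H$ and $\|wq\|_H^2\le(C_0N)^N\|q\|_\infty^2$.

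An entire function bounded by $Ce^{C|z|^2}$ will be said to have *Gaussian growth*.

### 2.2 Stationary Model

Let $\Psi(x,y)=s^2\exp(-|\Theta(x-y)|^2)$ with $\Theta$ non-singular, and let $\sigma$ be constant. With $w(x)=\exp(-|\Theta x|^2)$, the functions

$$(s/\sigma)\,w(x)\,2^{|\alpha|/2}(\Theta x)^\alpha/\sqrt{\alpha!},\qquad \alpha\in\mathbb N_0^d,$$

form an orthonormal basis of $H$. Summing their squared moduli gives (a). The monomial coefficients of $q$ in the variables $\Theta x$ have absolute sum at most $C^N\|q\|_\infty$, and $\alpha!\le N^N$ when $|\alpha|<N$. This gives (b).

### 2.3 Non-Stationary Model

Multiplying a kernel by $\omega(x)\omega(y)$ preserves (a) if $\omega$ has Gaussian growth. It preserves (b) if, in addition, $\omega>0$ on $\Omega$. Adding a kernel that satisfies (a) preserves both properties. Assumption 2.1 therefore also covers:

- noise with $\log\sigma^2$ linear or quadratic;
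- polynomial regression functions with Gaussian priors on their coefficients;
- the composite covariance $s^2\sum_{j=1}^2\omega_j(x)\omega_j(y)\exp(-|\Theta_j(x-y)|^2)$ used by Wang and Haaland, when the weights have Gaussian growth and one of them is positive on $\Omega$.

## 3 Number of Distinct Locations

The following is the main result. It is proved in Appendix B.

**Theorem 3.1.** *Let $d=1$ and $1\le p\le\infty$, and suppose Assumption 2.1 holds.*

1. *Every local minimizer has $n(X)\le(2+o(1))L$ and $r(X)\le(1+o(1))L$.*
2. *Every optimal design has $r(X)=(1+o(1))L$.*
3. *If $p<\infty$, every optimal design has $n(X)=(1+o(1))L$.*
4. *For fixed $0<\varepsilon<1$, every design with $n(X)\le(1-\varepsilon)L$ has $J_p(X)\ge m^{-1+\varepsilon-o(1)}$.*

The optimal value has order $L/m$ by Theorem 4.1 below. Part 4 thus says that using a fixed fraction fewer locations costs a power of $m$.

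The mechanism is that all runs respond to one function. For $p=1$ and constant noise, moving a run from $x$ changes the error at a rate proportional to $\varphi'(x)$, where $\varphi(x)=\int K_X(x,y)^2\,dy$. Every interior run of a local minimizer must therefore sit at a critical point of $\varphi$. We show that there are at most $(2+o(1))L$ critical points for the $m$ runs to share.

*Remark.* Replication is usually justified by its lower computing cost or by the need to estimate the noise variance. Theorem 3.1 shows that prediction error alone forces it, even when the noise is constant and known.

## 4 Placement and Replication

Let $a(x)=1/(\pi\sqrt{1-x^2})$ be the arcsine density. Put $\gamma=p/(p+1)$, with $\gamma=1$ for $p=\infty$, and define

$$Z=\int_{-1}^1(\sigma^2a)^\gamma\,dx,\qquad \xi_*=(\sigma^2a)^\gamma/Z.$$

Limit laws like the following are classical for polynomial regression of growing degree (Kiefer and Studden, 1976; Studden, 1977). Appendix C proves them for exact kriging designs.

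**Theorem 4.1.** *Under the conditions of Theorem 3.1, consider any sequence of optimal designs.*

1. *The uniform distribution on the replicated locations converges weakly to $a(x)\,dx$. For $p<\infty$, so does the uniform distribution on all locations.*
2. *The distribution $m^{-1}\sum_i\delta_{x_i}$ of the runs converges weakly to $\xi_*(x)\,dx$, and $J_p(X)=(Z^{1/\gamma}+o(1))L/m$.*

*Remark.* The average number of runs per replicated location near $x$ is asymptotically proportional to $\sigma(x)^{2\gamma}(1-x^2)^{(1-\gamma)/2}$. For $p=\infty$, this confirms, in the sense of local averages, Wang and Haaland's rule of equalizing the variances of the sample means. For $p=1$, the rule becomes $\sigma(x)(1-x^2)^{1/4}$. Neither limit distribution depends on the length scales or the non-stationary weights.

## 5 Fill Distance

Let $h(X)=\sup_{x\in\Omega}\min_i|x-x_i|$. The next theorem holds in every dimension and is proved in Appendix D.

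**Theorem 5.1.** *Let $d\ge1$ and $1\le p\le\infty$, and suppose Assumption 2.1 holds. For all large $m$, every local minimizer has*

$$h(X)\ge\frac1{100L},$$

*and every optimal design has $h(X)\le C(\log L)/L$.*

*Remark.* An unreplicated space-filling design has fill distance of order $m^{-1/d}$. Minimizing the bound described in Section 1 gives order $m^{-1/(d+2)}$. An optimal design leaves far larger holes than either.

## 6 Rational Quadratic Covariance

A covariance that is analytic only in a strip also forces replication, and the constant then depends on the length scale. Let $\mathbf K$ be the complete elliptic integral of the first kind, as a function of the modulus, and put

$$\kappa_b=\frac{2\,\mathbf K(\tanh\frac{\pi}{2b})}{\pi\,\mathbf K(\operatorname{sech}\frac{\pi}{2b})}.$$

**Theorem 6.1.** *Let $d=1$ and $1\le p<\infty$, let $\sigma$ be constant, and let $\Psi(x,y)=s^2\{1+(x-y)^2/(4b^2)\}^{-\alpha}$ with $s,b,\alpha>0$. Every optimal design has*

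$$r(X)=(\tfrac12\kappa_b+o(1))\log m,\qquad n(X)\le(\kappa_b+o(1))\log m.$$

The proof is in Appendix E. By Widom (1964), $\frac12\kappa_b\log m$ is again asymptotic to the number of eigenvalues above $1/m$.

## 7 Discussion

For the covariances studied here, an optimal design on an interval has about one replicated location for each component of the process that the budget can resolve. Additional runs go almost entirely to replication.

The results have limits. They are asymptotic, and the error terms in our proofs decay slowly, so $L$ is not a numerical recommendation for moderate $m$. They describe exact minimizers; by continuity, separating the replicates slightly loses little accuracy. We have not treated estimated covariance parameters or regression coefficients with a flat prior.

Two questions remain open. First, for $p=\infty$ and for the rational quadratic covariance, we determine $r(X)$ sharply but $n(X)$ only within a factor of two. For $p=\infty$ the difference may be real. In straight-line regression with $2k+1$ runs, putting $k$ runs at each endpoint and one at the center gives a smaller maximum variance than any two-point design. Second, for $d\ge2$ we bound the fill distance but not the number of locations.

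## Appendix

### A. Auxiliary Results

Take $m$ large and put $R=(\log\log m)^2$. If $\tau>0$ is fixed and $N=(\tau+o(1))L$, then

$$N^N=m^{\tau+o(1)},\qquad (CR)^N=m^{o(1)}.\tag{A.1}$$

**Polynomials.** A polynomial $q$ of degree less than $N$ on $[-1,1]$ obeys the following inequalities (Borwein and Erdélyi, 1995).

- Markov: $\|q'\|_\infty\le N^2\|q\|_\infty$.
- Bernstein: $|q'(x)|\le N\|q\|_\infty/\sqrt{1-x^2}$.
- Chebyshev: $|q(t)|\le|2t|^N\|q\|_\infty$ for real $|t|\ge1$, and $\|q\|_\infty\ge2^{-N}$ if $q$ is monic.
- Nikolskii, in $d$ variables: $\|q\|_\infty\le N^d\|q\|_2$.

Let $T_j$ be the Chebyshev polynomials and $\Gamma_N(x,y)=1+2\sum_{j=1}^{N-1}T_j(x)T_j(y)$. Orthogonality and the Christoffel–Darboux formula give, on $[-1,1]$,

$$\int\Gamma_N(x,y)^2a(y)\,dy=\Gamma_N(x,x),\qquad|\Gamma_N(x,y)|\le\min\{2N,\,2/|x-y|\}.\tag{A.2}$$

Also $\Gamma_N(x,x)/N\to1$ locally uniformly on $(-1,1)$.

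The *Lobatto nodes* $t_1,\dots,t_N$ are the zeros of $(1-x^2)P_{N-1}'(x)$, where $P_{N-1}$ is the Legendre polynomial. Their limiting distribution is the arcsine law. Their Lagrange polynomials satisfy, on $[-1,1]$,

$$\sum_j\ell_j(x)^2\le1,\qquad\sum_j(x-t_j)^2\ell_j(x)^2=\frac{(1-x^2)^2P_{N-1}'(x)^2}{N(N-1)}\le\frac CN.\tag{A.3}$$

The first bound is due to Fejér (1932). The identity follows from Legendre's equation and the fact that the Lobatto weights $2/\{N(N-1)P_{N-1}(t_j)^2\}$ sum to 2. For the last bound, see Szegő (1975, §7.33).

**The error kernel.** The function $K_X$ is the reproducing kernel of $H$ under the norm $\|g\|_X^2=\|g\|_H^2+\sum_{i=1}^mg(x_i)^2$. Hence

$$u_X(y)=\max_{\|g\|_X\le1}g(y)^2=\max_{g\in H}\{2g(y)-\|g\|_X^2\}.\tag{A.4}$$

Let $X'$ be a second design. Taking the inner product of $K_X(\cdot,z)$ and $K_{X'}(\cdot,y)$ in both norms and subtracting gives

$$K_{X'}(z,y)-K_X(z,y)=\sum_i\{K_X(x_i,z)K_{X'}(x_i,y)-K_X(x_i',z)K_{X'}(x_i',y)\}.\tag{A.5}$$

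Under Assumption 2.1 these kernels extend analytically. For a probability measure $\nu$ on $\Omega$, define

$$A=\int u_X\,d\nu,\qquad\varphi(z)=\int K_X(z,y)^2\,\nu(dy),\qquad G(z)=\int|K_X(z,y)|^2\,\nu(dy).$$

Then $\varphi$ is entire and equals $G$ on $\mathbb R^d$. Since $\|K_X(\cdot,y)\|_X^2=u_X(y)$,

$$\sum_{i=1}^m\varphi(x_i)\le A,\qquad|\varphi(z)|\le G(z)\le CAe^{C|z|^2}.\tag{A.6}$$

In particular, $\varphi/A$ and its first derivatives have Gaussian growth, uniformly in $X$ and $\nu$.

**Lemma A.1.** *Let $F$ be real on $\mathbb R$ and have Gaussian growth with fixed constants. Let $N=(\tau+o(1))L$ with $\tau>0$ fixed. Any Hermite interpolant of $F$ at $N$ nodes in $[-1,1]$, counted with multiplicity, has error at most $m^{-\tau/2+o(1)}$ on $[-2R,2R]$. In $d$ variables, the Taylor polynomial at $0$ of degree less than $N$ has the same accuracy on the real ball of radius $2R$.*

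*Proof.* Cauchy's estimate on circles of radius $\sqrt N$ gives $|F^{(N)}|/N!\le Ce^{C(2R+\sqrt N)^2}N^{-N/2}$ on $[-2R,2R]$. The interpolation error is at most $(2R+1)^N$ times this bound. Now apply (A.1). For the last statement, restrict $F$ to lines through $0$. ∎

**Lemma A.2.** *Let $X$ be a local minimizer. There is a measure $\nu$ with $A\ge c\|u_X\|_1$ such that $\nabla\varphi=0$ at every interior location. If $d=1$, then also $\varphi''\le0$ at every replicated interior location. For $p<\infty$, the density of $\nu$ is proportional to $\sigma^{2p}u_X^{p-1}$.*

*Proof.* For each interior location $x$, choose $\alpha_x\in\mathbb R^d$ and $\beta_x\ge0$, with $\beta_x=0$ unless $d=1$ and $x$ is replicated. If $\beta_x=0$, move one run to $x+t\alpha_x$. Otherwise move two runs to $x+t\alpha_x/2\pm\sqrt{t\beta_x}$. Call the new design $X_t$. By (A.5) and Taylor's theorem, as $t\downarrow0$ and uniformly in $y$,

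$$u_{X_t}(y)=u_X(y)-tD(y)+o(t),\qquad D(y)=\sum_x(\alpha_x\cdot\nabla_x+\beta_x\partial_x^2)\{K_X(x,y)^2\}.$$

The functions $D$ form a convex cone. The derivative conditions follow once $\int D\,d\nu\le0$ for all of them.

Write $v=\sigma^2u_X$, which is positive because $w\in H$. For $p<\infty$, differentiating $J_p(X_t)^p$ gives $\int D\,d\nu\le0$ for the stated $\nu$. Hölder's inequality gives $A=\int v^p/\int\sigma^2v^{p-1}\ge c\int v$.

For $p=\infty$, let $E$ be the compact set where $v$ is largest. No $D$ is strictly positive throughout $E$, since $J_\infty(X_t)$ would then decrease. Separate the cone from the open cone of strictly positive functions in $C(E)$. This gives a probability measure $\nu$ on $E$ with $\int D\,d\nu\le0$ for all $D$. It has $A\ge\max v/\max\sigma^2$. ∎

From now on, $\nu$ is this measure.

**Lemma A.3.** *Every design has $\|u_X\|_1\ge cL^d/m$.*

*Proof.* Let $N=\lfloor L/(2d)\rfloor$ and fix $t>0$. In the second formula of (A.4), take $g(x)=(t/m)w(x)\prod_{k=1}^d\Gamma_N(x^{(k)},y^{(k)})$, where superscripts denote coordinates. Assumption 2.1(b) gives $\|g\|_H^2\le m^{-3/2+o(1)}$. Integrate over $y\in[-\frac12,\frac12]^d$ against the product arcsine density, which is bounded there. By (A.2),

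$$C\|u_X\|_1\ge(ct-Ct^2)N^d/m-m^{-3/2+o(1)}.$$

Choose $t$ small. ∎

**Lemma A.4.** *For a local minimizer, $\varphi/A$ varies by at least $1/m$ on the real ball of radius $2R$.*

*Proof.* By (A.6), $\varphi\le A/m$ at some run. It therefore suffices to rule out that $\varphi\le2A/m$ on the whole ball. Suppose that bound holds.

Fix $x\in[-2,2]^d$ and a real unit vector $\theta$. The function

$$\zeta\mapsto\log\{mG(x+\zeta\theta)/(2A)\}$$

is subharmonic, because $G$ is the squared norm of a holomorphic map into $L_2(\nu)$. On the upper half-disc of radius $R$, it is at most $0$ on the diameter. By (A.6), it is at most $2\log m$ on the arc. The harmonic measure of the arc at $it$ is $(4/\pi)\arctan(t/R)$. With $\rho=R/\log m$, it follows that

$$G\le CA/m\quad\text{on the box }[-2,2]^d+i[-\rho,\rho]^d.$$

This box has volume $(8\rho)^d$ and contains the polydisc of radius $\rho$ about each $y\in\Omega$. The sub-mean value inequality gives

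$$u_X(y)^2\le(\pi\rho^2)^{-d}\int_{\rm box}|K_X(z,y)|^2\,d{\rm vol}(z).$$

Integrating against $\nu$ yields $A^2\le\int u_X^2\,d\nu\le C\rho^{-d}A/m$. Since $1/\rho=L/\log\log m$, we get $A=o(L^d/m)$. This contradicts Lemmas A.2 and A.3. ∎

**Lemma A.5.** *An optimal design has $U:=\|u_X\|_\infty\le CL^{3d}/m$.*

*Proof.* Let $N=\lceil2L\rceil$. By Lemma A.1, each $g$ with $\|g\|_H\le1$ is within $m^{-1+o(1)}$ on $\Omega$ of a polynomial of degree less than $N$. Nikolskii's inequality then gives

$$\|g\|_\infty\le N^d\|g\|_2+m^{-1+o(1)}.\tag{A.7}$$

Let $X^\circ$ put at least $\lfloor m/N^d\rfloor$ runs at each point of the tensor Lobatto grid. If $\|g\|_{X^\circ}\le1$, interpolation on this grid, Cauchy–Schwarz and (A.3) give $\|g\|_\infty\le\lfloor m/N^d\rfloor^{-1/2}+m^{-1+o(1)}$. Hence $J_p(X^\circ)\le CL^d/m$.

An optimal $X$ therefore has $\|u_X\|_1\le CL^d/m$. If $\|g\|_X\le1$, then $\|g\|_2^2\le\|u_X\|_1$. Apply (A.7) and (A.4). ∎

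### B. Proof of Theorem 3.1

**Part 1.** Let $\mathcal N$ be the number of zeros of $\varphi'$ in $[-1,1]$, with multiplicity. Suppose $\mathcal N\ge(2+\varepsilon)L$ for a fixed $\varepsilon>0$. Interpolate at $\lceil(2+\varepsilon)L\rceil$ of these zeros. Lemma A.1 gives $|\varphi'|/A\le m^{-1-\varepsilon/2+o(1)}$ on $[-2R,2R]$, contradicting Lemma A.4. Hence

$$\mathcal N\le(2+o(1))L.\tag{B.1}$$

Every interior location is a zero of $\varphi'$. To each pair $s<s'$ of consecutive replicated interior locations we assign one further zero.

- If $\varphi'$ vanishes in $(s,s')$, use that zero.
- If $\varphi'>0$ on $(s,s')$, then $\varphi''(s)=0$ by Lemma A.2. Use one extra unit of multiplicity at $s$.
- If $\varphi'<0$ on $(s,s')$, do the same at $s'$.

A location is charged twice only if $\varphi'$ changes sign there. Its multiplicity is then odd and greater than one, so it is at least three. The assigned zeros are therefore all available, and

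$$n(X)\le\mathcal N+2,\qquad r(X)\le(\mathcal N+1)/2+2.\tag{B.2}$$

With (B.1), this proves part 1.

**Part 2.** Let $X$ be optimal and let $S_0$ be its set of replicated locations. Fix $0<\varepsilon<1/2$ and put $N=\lfloor(1-\varepsilon)L\rfloor$. By part 1, at most $3L$ runs lie outside $S_0$. For $q$ of degree less than $N$, (A.4) and Assumption 2.1(b) give

$$c\|q\|_\infty^2\le U\|wq\|_X^2\le U\Big\{(m^{1-\varepsilon+o(1)}+CL)\|q\|_\infty^2+Cm\max_{S_0}q^2\Big\}.$$

By Lemma A.5, the first term in braces can be absorbed on the left. Thus

$$\|q\|_\infty\le L^2\max_{S_0}|q|.\tag{B.3}$$

No nonzero $q$ of this degree vanishes on $S_0$, so $r(X)\ge N$. Since $\varepsilon$ is arbitrary, part 2 follows.

**Part 3.** We show that about $L$ of the zeros in (B.1) are not locations.

*Step 1: a well-spread subset.* Choose $s_1<\dots<s_N$ in $S_0$ to maximize $\prod_{i<j}|s_i-s_j|$. By maximality, their Lagrange polynomials are bounded by $1$ on $S_0$. By (B.3), they are bounded by $L^2$ on $[-1,1]$. The Markov and Chebyshev inequalities then give

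$$s_{j+1}-s_j\ge L^{-4},\qquad\prod_{i\ne j}|s_j-s_i|\ge2^{-N}L^{-2}.\tag{B.4}$$

*Step 2: every location nearly maximizes $\varphi$.* Let $x^*$ maximize $\varphi$ on $\Omega$. Form $X'$ by moving one run from a location $x$ to $x^*$. Fix $y\in\Omega$, and write $g=K_X(\cdot,y)$ and $\tilde g=K_{X'}(\cdot,y)$.

We have $\|g\|_\infty^2\le Uu_X(y)$, and (A.5) gives $\|\tilde g-g\|_\infty\le2U\|\tilde g\|_\infty$. As $U\le1/4$, it follows that $\|\tilde g\|_\infty\le2\|g\|_\infty$ and $\|\tilde g-g\|_\infty\le4U\|g\|_\infty$. Using (A.5) with $z=y$,

$$u_{X'}(y)-u_X(y)=g(x)\tilde g(x)-g(x^*)\tilde g(x^*)=g(x)^2-g(x^*)^2+O(U^2u_X(y)).$$

This difference is at most $4Uu_X(y)$ in absolute value. Now use $(1+t)^p\le1+pt+Ct^2$ for $|t|\le1/2$, and integrate against $\sigma^{2p}u_X^p\,dy$. Since $J_p(X')\ge J_p(X)$, we obtain $0\le\varphi(x)-\varphi(x^*)+CU^2A$.

Put $P=(\varphi(x^*)-\varphi)/A$. This function has Gaussian growth and is non-negative on $\Omega$. We have shown that

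$$P\le\eta\ \text{ at every location},\qquad\eta=CL^6/m^2.\tag{B.5}$$

*Step 3: few gaps are flat.* Call $[s_j,s_{j+1}]$ *flat* if $P\le\eta$ throughout it. Suppose there are at least $\varepsilon L$ flat gaps, and select $\lceil\varepsilon L\rceil$ of them. Let $M=\lceil4/\varepsilon\rceil$ and $\delta=L^{-4}/(2M)$. In each selected gap, place the nodes $s_j+l\delta$ for $0\le l<M$. There are $Q=(\tau+o(1))L$ nodes in all, with $\tau=M\varepsilon\ge4$.

Nodes belonging to different points $s_i$ and $s_j$ are at least $|s_i-s_j|/2$ apart, and this number is at most $1$. By (B.4), the product of the distances from a node in gap $j$ to all other nodes is therefore at least

$$\delta^{M-1}\Big(\prod_{i\ne j}\frac{|s_j-s_i|}2\Big)^M\ge\delta^{M-1}(4^{-N}L^{-2})^M=m^{-o(1)}.$$

So the Lagrange polynomials of the nodes are bounded on $[-2R,2R]$ by $(3R)^Qm^{o(1)}=m^{o(1)}$. The interpolant of $P$ is thus at most $\eta m^{o(1)}$ in absolute value there. By Lemma A.1, its error is at most $m^{-2+o(1)}$. Hence $|P|\le m^{-2+o(1)}$ on $[-2R,2R]$, contradicting Lemma A.4.

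*Step 4: counting.* At least $N-1-\varepsilon L$ gaps are not flat. In each, $P$ has a maximum greater than $\eta$. By (B.5), the maximizing point is interior to the gap and is not a location. It is a zero of $\varphi'$. Therefore

$$n(X)-2+(N-1-\varepsilon L)\le\mathcal N.$$

By (B.1), $n(X)\le(1+2\varepsilon+o(1))L$. Let $\varepsilon\downarrow0$ and use part 2.

**Part 4.** Take a nonzero polynomial $q$ of degree $n(X)$ that vanishes at all locations. Then $\|wq\|_X^2=\|wq\|_H^2\le m^{1-\varepsilon+o(1)}\|q\|_\infty^2$. Integrate the bound $u_X\ge(wq)^2/\|wq\|_X^2$ and apply Nikolskii's inequality. ∎

### C. Proof of Theorem 4.1

**Part 1.** The bounds (B.4) use only (B.3), so they hold for all $p\le\infty$. They give

$$N^{-2}\sum_{i\ne j}\log\frac1{|s_i-s_j|}\le\log2+o(1).$$

Truncating the logarithm and passing to the limit shows that every weak limit of $N^{-1}\sum_j\delta_{s_j}$ has logarithmic energy at most $\log2$. The arcsine law is the only probability measure on $[-1,1]$ with this property (Saff and Totik, 1997). By Theorem 3.1, the $s_j$ make up a fraction $1-\varepsilon+o(1)$ of the locations in question. Let $\varepsilon\downarrow0$.

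**Part 2, upper bound.** Let $k$ be continuous and positive on $\Omega$, with $\int ka=1$. Take $N=\lceil(1+\varepsilon)L\rceil$ Lobatto nodes, and put at least

$$k_j=\Big\lfloor\frac{mk(t_j)}{\sum_lk(t_l)}\Big\rfloor=(1+o(1))\frac{mk(t_j)}N$$

runs at $t_j$. For this design $X^\circ$, Lemma A.1, Cauchy–Schwarz and (A.4) give

$$u_{X^\circ}(y)^{1/2}\le\Big(\sum_j\ell_j(y)^2/k_j\Big)^{1/2}+o(m^{-1/2}).$$

By (A.3) and uniform continuity, $\sum_j\ell_j(y)^2/k(t_j)\le1/k(y)+o(1)$ uniformly in $y$. Optimal designs thus have $\limsup mJ_p/L\le(1+\varepsilon)\|\sigma^2/k\|_p$.

The function $k_*=\xi_*/a$ extends continuously to $\Omega$, and $\|\sigma^2/k_*\|_p=Z^{1/\gamma}$. Taking $k=(k_*+\varepsilon)/(1+\varepsilon)$ and letting $\varepsilon\downarrow0$ gives $\limsup mJ_p/L\le Z^{1/\gamma}$.

**Part 2, lower bound and limit.** Pass to a subsequence along which the distribution of the runs tends to some $\xi$, and $mJ_p/(LZ^{1/\gamma})\to\lambda\le1$. Let $\psi$ be continuous on $\Omega$. Let $0\le\chi\le1$ be continuous with compact support in $(-1,1)$. With $N=\lfloor(1-\varepsilon)L\rfloor$ and $y$ in that support, apply (A.4) to

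$$g(x)=\frac{\psi(y)\,w(x)\,\Gamma_N(x,y)}{m\,k_*(y)\,w(y)},\qquad\|g\|_H^2\le m^{-1-\varepsilon+o(1)}.$$

If $F$ is continuous with compact support in $(-1,1)$, the stated properties of $\Gamma_N$ give $N^{-1}\int F(y)\Gamma_N(x,y)^2a(y)\,dy\to F(x)$ uniformly on $\Omega$. Integrating (A.4) against $\chi k_*^2a\,dy$ therefore yields

$$\frac mN\int u_X\,\chi k_*^2a\,dy\ge2\int\chi\psi\,\xi_*\,dy-\int\chi\psi^2\,d\xi-o(1).$$

Let $p'$ be the exponent conjugate to $p$. Since $k_*^2a/\sigma^2=(\sigma^2a)^{2\gamma-1}/Z^2$, its $L_{p'}$ norm is $Z^{-1/\gamma}$. By Hölder's inequality, the left side is at most $(m/N)J_pZ^{-1/\gamma}$. Let $m\to\infty$, then $\varepsilon\downarrow0$ and $\chi\uparrow1$:

$$\lambda\ge2\int\psi\,\xi_*\,dy-\int\psi^2\,d\xi.$$

The choice $\psi=1$ gives $\lambda=1$. The choice $\psi=1+t\psi_0$, with $t\to0$ from both sides, gives $\int\psi_0\,d\xi=\int\psi_0\xi_*\,dy$ for every continuous $\psi_0$. ∎

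### D. Proof of Theorem 5.1

**Lower bound.** By Lemma A.4, some partial derivative $F$ of $\varphi/A$ has absolute value at least $m^{-1-o(1)}$ at a point of the real ball of radius $2R$. Let $q$ be its Taylor polynomial of degree less than $N=\lceil4L\rceil$. Lemma A.1 gives $|F-q|\le m^{-2+o(1)}$ on that ball. By Lemma A.2,

$$|q|\le m^{-2+o(1)}\quad\text{at every interior location}.\tag{D.1}$$

Put $\mu=\max_{|x|\le1/2}|q(x)|$. Chebyshev's inequality on lines through $0$ gives $\mu\ge(8R)^{-N}m^{-1-o(1)}=m^{-1-o(1)}$. It also gives $|q|\le4^N\mu$ on the unit ball.

Let $W(x)=q(x)(1-|x|^2)^N$, and let $x^*$ maximize $|W|$ on the unit ball. Then $|W(x^*)|\ge(3/4)^N\mu$. Since $4(1-0.91^2)<3/4$, we have $|x^*|<0.91$.

The degree of $W$ is less than $3N$. Bernstein's inequality on chords of the ball gives

$$|\nabla W(x)|\le\frac{3N|W(x^*)|}{\sqrt{1-|x|^2}}\le10N|W(x^*)|\qquad(|x|\le0.95).$$

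Within distance $1/(20N)$ of $x^*$, therefore, $|q|\ge|W|\ge|W(x^*)|/2\ge m^{-1-o(1)}$. By (D.1), this ball contains no location. Finally, $1/(20N)\ge1/(100L)$.

**Upper bound.** Let $X$ be optimal, and let $y\in\Omega$ be at distance $h=h(X)$ from the design. With $j=\lfloor L/4\rfloor$, put

$$q(x)=T_j\Big(1+\frac{h^2-|x-y|^2}{4d}\Big).$$

Then $|q|\le1$ at every run, and $\|q\|_\infty=q(y)\ge\frac12e^{cjh}$. By (A.4) and Assumption 2.1(b),

$$cq(y)^2\le U\{m^{1/2+o(1)}q(y)^2+Cm\}.$$

Lemma A.5 gives $q(y)^2\le CL^{3d}$. Hence $h\le C(\log L)/L$. ∎

### E. Proof of Theorem 6.1

Let $\mathbb S_b=\{z:|\operatorname{Im}z|<b\}$ and $w(x)=e^{-x^2}$. The spectral density of $K$ is bounded away from zero on compact sets and equals $e^{-(2b+o(1))|t|}$ as $|t|\to\infty$. The Fourier description of $H$ then gives two substitutes for Assumption 2.1, by Cauchy–Schwarz and by a contour shift respectively.

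(a′) Each $g\in H$ is analytic on $\mathbb S_b$, and $|g|\le C_\beta\|g\|_H$ on $\mathbb S_\beta$ for every $\beta<b$.

(b′) If $\beta>b$ and $q$ is analytic on $\mathbb S_\beta$, real on $\mathbb R$ and bounded by $1$, then $\|wq\|_H\le C_\beta$.

For real $t$, the function $B_{t,b}(z)=\tanh\{\pi(z-t)/(4b)\}$ maps $\mathbb S_b$ conformally onto the unit disc. Let $V_b$ be the harmonic measure of $\Omega$ in $\mathbb S_b\setminus\Omega$, extended by $1$ on $\Omega$. It is a continuous Green potential (Saff and Totik, 1997, §II.5):

$$V_b(z)=-\int\log|B_{t,b}(z)|\,\mu_b(dt),$$

with $\mu_b$ a positive measure on $\Omega$. The mass of $\mu_b$ is the reciprocal of the modulus of $\mathbb S_b\setminus\Omega$. The map $B_{-1,b}$ takes this domain to the disc slit along $[0,\tanh\frac\pi{2b}]$, whose modulus is $1/\kappa_b$ by Grötzsch's formula (Lehto and Virtanen, 1973, §II.2). So $\mu_b$ has mass $\kappa_b$.

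The function $V_b$ is strictly decreasing on $[1,\infty)$. It depends continuously on $b$, locally uniformly in $z$. We use the two-constants theorem: if $g$ is analytic with $|g|\le M$ on $\mathbb S_\beta$ and $|g|\le\delta$ on $\Omega$, then $|g|\le\delta^{V_\beta}M^{1-V_\beta}$.

*Step 1: upper estimates.* Let $X$ be optimal. Identities (A.4) and (A.5), Lemma A.2 and the count (B.2) remain valid, since their proofs use only analyticity near $\Omega$ and $w\in H$. By (a′), functions in the unit ball of $H$ are within $1/m$ on $\Omega$ of polynomials of degree less than $N=\lceil C\log m\rceil$. The proof of Lemma A.5 therefore gives (A.7) and $U\le m^{-1+o(1)}$.

Taking $g$ proportional to $w$ in (A.4) gives $u_X\ge c/m$. Thus $A=m^{-1+o(1)}$, and the density of $\nu$ is at least $m^{-o(1)}$.

The function $F=\varphi/A$ is at most $U$ on $\Omega$, and is bounded uniformly in $m$ on each $\mathbb S_\beta$ with $\beta<b$. Apply the two-constants theorem with $\beta\uparrow b$, and then Cauchy's estimate on small discs:

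$$|F'(z)|\le m^{-V_b(z)+o(1)}\quad\text{locally uniformly in }\mathbb S_b.\tag{E.1}$$

*Step 2: a matching lower estimate outside $\Omega$.* Fix $\beta>b$. Let $q$ be a product of $\lfloor\frac12\kappa_\beta\log m\rfloor$ factors $B_{t,\beta}$, with zeros $t\in\Omega$ whose distribution tends to $\mu_\beta/\kappa_\beta$. Upper semicontinuity of the logarithmic kernel gives $\|q\|_\infty\le m^{-1/2+o(1)}$, so $\|wq\|_X\le m^{o(1)}$ by (b′). Also $|q(2)|=m^{-V_\beta(2)/2+o(1)}$. Letting $\beta\downarrow b$, we obtain

$$K_X(2,2)\ge m^{-V_b(2)-o(1)}.$$

The function $g=K_X(\cdot,2)/K_X(2,2)^{1/2}$ has $\|g\|_X=1$ and $g(2)\ge m^{-V_b(2)/2-o(1)}$. The two-constants theorem, with $\beta\uparrow b$, forces $\|g\|_\infty\ge m^{-1/2-o(1)}$. By (A.7), $\|g\|_2\ge m^{-1/2-o(1)}$. Hence

$$F(2)=\frac{K_X(2,2)}A\int g^2\,d\nu\ge m^{-V_b(2)-o(1)}.$$

Since $F(1)\le U$ and $V_b(2)<1$, the mean value theorem gives

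$$\max_{[1,2]}|F'|\ge m^{-V_b(2)-o(1)}.\tag{E.2}$$

*Step 3: counting zeros.* The subharmonic functions $v_m=\log|F'|/\log m$ are locally uniformly bounded above on $\mathbb S_b$. By (E.2), no subsequence tends locally uniformly to $-\infty$. By Hörmander (1990, Theorem 4.1.9), every subsequence has a further subsequence converging in $L^1_{\rm loc}$ to a subharmonic $v$, with $\limsup\max_Ev_m\le\max_Ev$ for each compact $E$.

By (E.1), $v\le-V_b$. By (E.2) and the strict monotonicity of $V_b$, we have $v(2)=-V_b(2)$. The maximum principle on the connected set $\mathbb S_b\setminus\Omega$ now gives $v=-V_b$ there.

Taking Laplacians, the zero-counting measures of $F'$, divided by $\log m$, converge vaguely to $\mu_b$. Thus $\mathcal N\le(\kappa_b+o(1))\log m$, and (B.2) gives both upper bounds.

*Step 4: the lower bound on $r(X)$.* Fix $\beta>b$, and let $q$ be the product of the factors $B_{t,\beta}$ over the replicated locations $t$. Since $|B_{t,\beta}(x)|=|B_{x,\beta}(t)|$ and $V_\beta=1$ on $\Omega$, we have $\int\log|q|\,d\mu_\beta=-r(X)$. Hence $\|q\|_\infty^2\ge e^{-2r(X)/\kappa_\beta}$.

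Only unreplicated runs contribute to the sum in $\|wq\|_X^2$, so $\|wq\|_X^2\le C_\beta^2+n(X)=O(\log m)$. By (A.4),

$$e^{-2r(X)/\kappa_\beta}\le CU\log m\le m^{-1+o(1)}.$$

Take logarithms and let $\beta\downarrow b$. ∎

## References

Ankenman, B., Nelson, B. L. and Staum, J. (2010). Stochastic kriging for simulation metamodeling. *Operations Research* 58, 371–382.

Binois, M., Huang, J., Gramacy, R. B. and Ludkovski, M. (2019). Replication or exploration? Sequential design for stochastic simulation experiments. *Technometrics* 61, 7–23.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Daon, Y. (2020). Clusterization in D-optimal designs: the case against linearization. arXiv:2007.12032.

Dytso, A., Yagli, S., Poor, H. V. and Shamai, S. (2020). The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points. *IEEE Transactions on Information Theory* 66, 2006–2022.

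Fejér, L. (1932). Bestimmung derjenigen Abszissen eines Intervalles, für welche die Quadratsumme der Grundfunktionen der Lagrangeschen Interpolation im Intervalle ein möglichst kleines Maximum besitzt. *Annali della Scuola Normale Superiore di Pisa* (2) 1, 263–276.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Kiefer, J. and Studden, W. J. (1976). Optimal designs for large degree polynomial regression. *Annals of Statistics* 4, 1113–1123.

Le Gratiet, L. and Garnier, J. (2012). Regularity dependence of the rate of convergence of the learning curve for Gaussian process regression. arXiv:1210.2879.

Lehto, O. and Virtanen, K. I. (1973). *Quasiconformal Mappings in the Plane*, 2nd ed. Springer.

Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

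Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.

Smith, J. G. (1971). The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Information and Control* 18, 203–219.

Studden, W. J. (1977). Optimal designs for integrated variance in polynomial regression. In *Statistical Decision Theory and Related Topics II*. Academic Press.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Wang, W. and Haaland, B. (2017). Controlling sources of inaccuracy in stochastic kriging. arXiv:1706.00886.

Widom, H. (1964). Asymptotic behavior of the eigenvalues of certain integral equations. II. *Archive for Rational Mechanics and Analysis* 17, 215–229.
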